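# Exact minimax constants for first-best welfare under fully interactive local privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact asymptotic precision for first-best welfare in an ε-locally private randomized trial with $n$ participants, $d$ equally likely strata, fair assignment, and binary outcomes with arm means in $[1/4,3/4]$. Earlier work gave this precision up to constants, for $\varepsilon\le1$ and one message per participant. Let $L=\log(ed)$ and $\sigma^2=d^2/(n\kappa)$, where $\kappa$ is an explicit function of ε. Suppose that $d\to\infty$, $\varepsilon=o(L)$, and $\log_+\sigma=o(L)$. Then minimax squared error is asymptotic to $\Delta^2$, and the minimax expected length of possibly randomized intervals with coverage $1-\alpha$ is asymptotic to $2(1-\alpha)\Delta$, where
$$\Delta=\frac{\beta_*\sigma}{2\sqrt L\,\Lambda\big(1/(2\sigma\sqrt L)\big)}.$$
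Here $\beta_*$ is Bernstein's constant, and Λ is defined by an extremal problem whose two limiting regimes we evaluate. For $\varepsilon\le1$, the conditions cover every sequence with growing dimension along which welfare is consistently estimable. A noninteractive procedure with public randomness attains the constants, and the converse holds for fully interactive protocols. The earlier finite-resource bounds also extend to full interaction.

## 1 Introduction

First-best welfare is the mean outcome a population would reach if every stratum received its better treatment. It is nonsmooth at treatment ties, and local privacy makes near-ties hard to resolve. The source paper [S] determines the order of the resulting error. Put $t=n\varepsilon^2$, $L=\log(ed)$, and
$$\rho(t,d)=\begin{cases}d^2/(tL),&t\ge d^2L,\\ \min\{1,[\log(e+d^2L/t)/L]^2\},&t<d^2L.\end{cases}$$
Theorem 1 of [S] concerns $n,d\ge2$, $0<\varepsilon\le1$, and noninteractive or one-message sequential protocols. It shows that minimax squared error lies between universal multiples of ρ, and that 0.90-honest length lies between universal multiples of $\sqrt\rho$. Its upper constant for squared error is $10^{16}$. That paper lists sharp constants as an open problem and does not treat repeated access to a participant.

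This paper finds the sharp constants in the same trial model and allows repeated access. Write $\lambda=e^\varepsilon$ and
$$\kappa=\frac{(\lambda-1)^2}{4}\max\Big\{\frac1\lambda,\frac2{\lambda+2}\Big\},\qquad \sigma^2=\frac{d^2}{n\kappa}.\tag{1}$$
Assume $d\to\infty$, $\varepsilon=o(L)$, and $\log_+\sigma=o(L)$. Theorem 1 gives one formula Δ for the root minimax risk, valid for noninteractive, sequential, and fully interactive collection. With $\beta_*=0.28016\ldots$, it satisfies
$$\Delta\sim\frac{\beta_*\,d}{2\sqrt{n\kappa L}}\quad(\sigma^2L\to0),\qquad \Delta\sim\frac{\beta_*\log(\sigma^2L)}{4L}\quad(\sigma^2L\to\infty).\tag{2}$$
The formula also covers the transition $\sigma^2L\asymp1$. In this range, interaction therefore improves neither the rate nor its leading constant.

The main obstacle is the converse. The argument of [S] changes the prior one coordinate at a time and pays a factor $d$, whereas the exact constant requires a factor $d^{1/2+o(1)}$. In a product experiment this would follow from independence, but an interactive protocol can correlate the coordinates adaptively. We recover the square root by smoothing the prior, making a transcript-dependent change of variables, and stopping each pair of coordinates when it becomes correlated (Lemma 6).

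Section 2 discusses earlier work, Section 3 fixes the model, and Section 4 gives the procedure and main theorems. Section 5 treats total variation and limitations. The appendices contain the proofs.

## 2 Related work

**Private welfare inference.** The closest work is [S]. We take from it the model, the reduction to signed inputs, the symmetric causal family, the sign-vector channel used here as a pilot, and the use of products over distinct participants. Luedtke and van der Laan [2016] study nonprivate inference on optimal values in the presence of ties.

**Nonsmooth functionals and approximation.** Approximation paired with moment matching goes back to Lepski, Nemirovski and Spokoiny [1999]. Polyanskiy and Wu [2019] develop the underlying duality. Cai and Low [2011] obtain the sharp constant for the average absolute value of bounded Gaussian means, and the order for unbounded means. The second formula in (2) is the private counterpart of their sharp result. Our approximant in the transition regime adapts the polynomial inverse-image method of Totik [2001, 2006].

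**Local privacy and interaction.** Butucea and Issartel [2021] and Butucea, Rohde and Steinberger [2023] study private power sums and quadratic functionals. Issartel [2026] proves moment-matching lower bounds for additive functionals under noninteractive mechanisms, without sharp constants. Our channel is a staircase mechanism in the sense of Kairouz, Oh and Viswanath [2016], and κ arises from maximizing private Fisher information, as in Steinberger [2024]. Full interaction can be exponentially more powerful than sequential interaction [Joseph et al., 2019]. The factorization of transcript likelihoods that we use is standard in communication complexity [Bar-Yossef et al., 2004]; Duchi and Rogers [2019] apply such methods to local privacy.

## 3 Trial model, interactive privacy, and resource scales

### 3.1 Population and signed inputs

**Definition 1 (Causal class, from [S]).** Under $P\in\mathcal V_d$, the stratum $X$ is uniform on $[d]$. The assignment $A$ is Bernoulli$(1/2)$ given $X$ and the binary potential outcomes $Y^0,Y^1$, and $Y=Y^A$. The means $\mu_{aj}=\mathbb E[Y^a\mid X=j]$ lie in $[1/4,3/4]$. Participants hold independent copies of $O=(X,A,Y)$, and the target is
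$$V(P)=\frac1d\sum_j\max\{\mu_{0j},\mu_{1j}\}.$$

Put $\theta_j=\mu_{1j}-\mu_{0j}$, $S=(2A-1)(2Y-1)$, and $F(\theta)=d^{-1}\sum_j|\theta_j|$. By [S, Proposition 1], the signed input $(X,S)$ has law $p_\theta(j,s)=(1+s\theta_j)/(2d)$, and
$$V(P)=\mathbb E_PY+F(\theta)/2.$$
The same proposition supplies, for each θ in the cube $[-1/2,1/2]^d$, a law $G_\theta\in\mathcal V_d$ with contrasts θ and $\mathbb EY=1/2$. Under $G_\theta$, the assignment is independent of $(X,S)$, and $(X,S,A)$ determines $O$.

### 3.2 Protocols and criteria

**Definition 2 (Protocol classes).** A *fully interactive* (FI) protocol has an independent public seed and any finite number $T$ of rounds. In each round, the seed and earlier messages select a participant. That participant draws a message from a kernel depending on their record, the seed, and the earlier messages. All spaces are standard Borel. The transcript consists of the seed and all messages. Changing one record may change the probability of any transcript event by a factor of at most $e^\varepsilon$.

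In the *sequential* class SI, each participant speaks once, in order, through an ε-private kernel. In the *noninteractive* class NI, these kernels also ignore earlier messages. These two are the classes of [S], and $\mathrm{NI}\subset\mathrm{SI}\subset\mathrm{FI}$.

**Definition 3 (Risk and honest length).** For a class $\mathcal C$, let $\mathfrak R_{\mathcal C}$ be the infimum of $\sup_{P\in\mathcal V_d}\mathbb E(\hat V-V(P))^2$ over protocols and estimators. Let $\mathfrak H_{\mathcal C,\alpha}$ be the infimum of worst-case expected length over protocols and closed intervals in $[1/4,3/4]$ with coverage at least $1-\alpha$ at every $P\in\mathcal V_d$. As in [S], decisions may be randomized and an interval may be a single point.

### 3.3 Resource scales

**Definition 4 (Bernstein factor).** For $h>0$, put $I_h=[-h,h]$ and $\psi_h(z)=\frac12\big(1+\operatorname{dist}(z,I_h)^2\big)$ for $z\in\mathbb C$. Let $\mathcal B(h,N)$ consist of the entire functions $p$ with $|p|\le1$ on $I_h$ and $|p|\le e^{N\psi_h}$ on $\mathbb C$. Define
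$$\Lambda(h)=\limsup_{N\to\infty}\frac1N\sup_{p\in\mathcal B(h,N)}|p'(0)|.$$

Lemma 1 shows that Λ is continuous, that $\Lambda(h)\to1$ as $h\to\infty$, and that $\Lambda(h)\sim1/(h\log h^{-2})$ as $h\to0$.

**Definition 5 (Admissible sequences).** A sequence of triples $(n,d,\varepsilon)$ with $\varepsilon>0$ is *admissible* if $d\to\infty$, $\varepsilon=o(L)$, and $\log_+\sigma=o(L)$. With σ as in (1), set
$$h=\frac1{2\sigma\sqrt L},\qquad e_*=\frac{\beta_*}{L\Lambda(h)},\qquad \Delta=\frac{\sigma\sqrt L\,e_*}{2}=\frac{\beta_*\sigma}{2\sqrt L\,\Lambda(h)}.$$

For $\varepsilon\le1$ we have $\kappa\asymp\varepsilon^2$. Admissibility is then exactly the consistency criterion of [S] together with $d\to\infty$.

Along an admissible sequence, Lemma 1 gives $1\le\Lambda(h)\le\Lambda(1)\max\{1,1/h\}$. Consequently,
$$\lambda\le d^{o(1)},\quad n\ge d^{2-o(1)},\quad d^{-o(1)}\le e_*\le1,\quad \Delta\ge\sigma d^{-o(1)},\quad \Delta\ge c\,\frac{\min\{\sigma,1\}}{L}.\tag{3}$$

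## 4 Exact precision and an attaining procedure

### 4.1 Private messages and the procedure

The procedure spends almost all of its sample on a random vanishing fraction of the strata. This lowers the noise in each selected stratum, while the logarithm of their number remains asymptotic to $L$.

**Definition 6 (Focused channel).** Fix $J\subset[d]$. Let $(U_1,U_2)$ have the following law.

- If $\lambda\le2$, it equals $(\lambda,1)$ with probability $1/(\lambda+1)$, and $(1/\lambda,1)$ otherwise.
- If $\lambda>2$, it equals $(\lambda,1)$ with probability $2/(\lambda+2)$, and $(1/\lambda,1/\lambda)$ otherwise.

Let $Z$ be independent and uniform on $\{-1,1\}^J$, and call the law of $(U_1,U_2,Z)$ the reference law. An input $(j,s)$ with $j\notin J$ releases a draw from the reference law. For $j\in J$, the release has density $U_1\mathbf 1\{Z_j=s\}+U_2\mathbf 1\{Z_j\ne s\}$ relative to that law. The analyst computes
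$$W_j=\frac{d}{2\kappa}(U_1-U_2)Z_j,\qquad j\in J.$$

**Algorithm 1.** Fix a tolerance $0<\gamma<\alpha$. Let $f$ be the approximant in Lemma 2(a), and put $f_*(x)=\sigma\sqrt L\,f\big(x/(\sigma\sqrt L)\big)$. Set
$$\delta=\tanh(\varepsilon/2),\qquad n_0=\lceil n/L\rceil,\qquad m=n(1-4/L),\qquad d_0=\lceil d/(\lambda L)\rceil.$$

1. The seed consists of a uniform subset $J$ of size $d_0$ and an independent $N\sim\mathrm{Poisson}(m)$. If $N>n-2n_0$, set $\hat V=1/2$ and go to step 6.
2. The first $n_0$ participants release $Y$ by randomized response. Let $\hat B$ be the usual unbiased estimate of $\mathbb EY$.
3. The next $n_0$ participants release $z\in\{-1,1\}^d$ with probability $2^{-d}(1+\delta Sz_X)$. Let $\tilde\theta$ be $d/\delta$ times the average release.
4. The next $N$ participants use the focused channel. For $j\in J$, compute
$$\hat f_j=\sum_{k=0}^N\frac{f_*^{(k)}(0)}{m^k}\sum_{i_1<\dots<i_k}W_{i_1j}\cdots W_{i_kj}.\tag{4}$$
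5. Let $\hat V$ be the projection onto $[1/4,3/4]$ of
$$\tilde V=\hat B+\frac1{2d}\sum_{j=1}^d|\tilde\theta_j|+\frac1{2d_0}\sum_{j\in J}\big(\hat f_j-|\tilde\theta_j|\big).$$
6. With probability $1-\alpha+\gamma$, report the points of $[1/4,3/4]$ within $(1+2\gamma)\Delta$ of $\hat V$. Otherwise report $\{\hat V\}$.

### 4.2 Precision across resource regimes

**Theorem 1 (Exact private welfare precision).** Fix $\alpha\in(0,1)$. Along every admissible sequence, and for each $\mathcal C\in\{\mathrm{NI},\mathrm{SI},\mathrm{FI}\}$,
$$\mathfrak R_{\mathcal C}=(1+o(1))\,\Delta^2,\qquad \mathfrak H_{\mathcal C,\alpha}=(1+o(1))\,2(1-\alpha)\Delta.$$
Moreover, Δ satisfies (2).

For admissible sequences with $\varepsilon\le1$, the theorem evaluates the constants in [S]:
$$\frac{\mathfrak R_{\mathcal C}}{\rho(t,d)}\sim\frac{\beta_*^2\varepsilon^2}{4\kappa}\quad\text{if }\frac t{d^2L}\to\infty,\qquad \frac{\mathfrak R_{\mathcal C}}{\rho(t,d)}\to\frac{\beta_*^2}{16}\quad\text{if }\frac t{d^2L}\to0.$$
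In all admissible regimes, 0.90-honest length is asymptotic to $1.8\sqrt{\mathfrak R_{\mathcal C}}$.

The next result covers every resource triple considered in [S].

**Theorem 2 (Finite-resource bounds under full interaction).** There are universal constants $0<c<C<\infty$ such that, for all $n,d\ge2$ and $0<\varepsilon\le1$,
$$c\rho(t,d)\le\mathfrak R_{\mathrm{FI}}\le C\rho(t,d),\qquad c\sqrt{\rho(t,d)}\le\mathfrak H_{\mathrm{FI},0.1}\le C\sqrt{\rho(t,d)}.$$

### 4.3 Analytical ingredients

Measure contrasts in units of $\sigma\sqrt L$, so that they range over $I_h$. An entire function whose derivative grows slightly more slowly than $e^{L\psi_h}$ has an unbiased private estimate with negligible variance after averaging over strata (Lemma 3). Within this growth limit, the best error in approximating $|x|$ is asymptotic to $e_*$ (Lemma 2). Duality turns the approximation lower bound into a path of priors, and Lemma 6 shows that no protocol distinguishes points of that path.

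## 5 Total variation and interpretation

### 5.1 The paired family

The total-variation distance from $p_\theta$ to the uniform law is $F(\theta)/2$. The following result sharpens [S, Theorem 3] along admissible sequences.

**Theorem 3 (Exact paired precision).** Let the records be independent draws from $p_\theta$, with θ in the cube. Let the target be $F(\theta)/2$, with intervals in $[0,1]$. Then the conclusions of Theorem 1 hold along every admissible sequence.

### 5.2 Interpretation

To first order, the minimax error consists entirely of approximation bias. This is why honest length is linear in the coverage level and involves no normal quantile.

The privacy budget enters through κ. The sign-vector channel of [S] has per-coordinate second moment $d^2/\tanh^2(\varepsilon/2)$, and focusing reduces this to $(1+o(1))d^2/\kappa$. Here $\kappa=\sinh^2(\varepsilon/2)$ for $\varepsilon\le\log2$, and $\kappa\sim e^\varepsilon/2$ as $\varepsilon\to\infty$.

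### 5.3 Limitations and future work

We do not obtain constants for bounded $d$, for nonvanishing risk, or for ε of order $\log d$. We give no rate for the $o(1)$ terms and no closed form for Λ at finite $h$. The procedure uses public randomness, and its interval is randomized in order to attain the factor $1-\alpha$. Unknown stratum probabilities and propensities remain outside the model.

# Appendices

## A Approximation and private moments

### A.1 Classical inputs

- **(A1)** The best uniform error in approximating $|x|$ on $[-1,1]$ by polynomials of degree $k$ is $(\beta_*+o(1))/k$ [Bernstein, 1914].
- **(A2)** The best uniform error in approximating $|x|$ on $\mathbb R$ by entire functions of exponential type at most $N$ is $\beta_*/N$. It is attained by a function that is real on $\mathbb R$. This is also due to Bernstein; see Lubinsky [2007] and Ganzburg [2008].
- **(A3)** If $G$ has exponential type at most $N$ and $|G|\le M$ on $\mathbb R$, then $|G(z)|\le Me^{N|\operatorname{Im}z|}$, and $|G'|\le NM$ on $\mathbb R$ [Boas, 1954].
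- **(A4)** A polynomial of degree $k$ bounded by $M$ on $I_h$ is bounded by $M(1+2|z|/h)^k$ on $\mathbb C$ (Bernstein–Walsh).
- **(A5)** For a $C^\infty$ function on a compact interval, the best degree-$k$ error decays faster than every power of $k$ (Jackson).

We need one consequence of (A3):
$$G\text{ of finite exponential type and }G-|x|\text{ bounded on }\mathbb R\ \Longrightarrow\ G'\text{ bounded on }\mathbb R.\tag{5}$$
To see this, subtract $\frac2\pi\int_0^x\int_0^u\frac{\sin v}{v}\,dv\,du$. That function has type one, has a bounded derivative, and differs boundedly from $|x|$.

Note that $\psi_h\ge1/2$ and $\psi_h(z)\ge\operatorname{dist}(z,I_h)\ge|\operatorname{Im}z|$. Hence, for $h\le1$,
$$(1+2|z|/h)^k\le(3/h)^k\big(1+\operatorname{dist}(z,I_h)\big)^k\le\exp\big\{k\big(1+2\log(3/h)\big)\psi_h(z)\big\}.\tag{6}$$

### A.2 Approximation under a growth constraint

**Lemma 1 (The Bernstein factor).** The function Λ is nonincreasing and $h\Lambda(h)$ is nondecreasing. Moreover,
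$$1\le\Lambda(h)\le1+2\sum_{k\ge1}\frac1{\cosh(\pi kh)},\qquad \lim_{h\to0}h\log(h^{-2})\,\Lambda(h)=1.$$
In particular, Λ is continuous.

*Proof.* For $h<h_1$, we have $\mathcal B(h_1,N)\subset\mathcal B(h,N)$, and $p\in\mathcal B(h,N)$ implies $p(hz/h_1)\in\mathcal B(h_1,N)$. This gives both monotonicity claims. The function $\sin Nz$ shows that $\Lambda\ge1$. Odd Chebyshev polynomials and (6) give $\Lambda(h)\ge1/[h(1+2\log(3/h))]$ for $h\le1$.

For the upper bounds, suppose that every $p\in\mathcal B(h,N)$ satisfies $\log|p(x+iy)|\le Nv(x,|y|)$ near zero, where $v$ is harmonic near zero and vanishes on the real axis. The functions $p(w/N)$ then form a normal family as $N\to\infty$, with limits bounded by $\exp\{\partial_yv(0)|\operatorname{Im}w|\}$. By (A3), $\Lambda(h)\le\partial_yv(0)$.

On the rectangle $|x|<h$, $0<y<1$, we have $\psi_h\le1$. The maximum principle allows us to take for $v$ the harmonic measure of the three sides off the real axis:
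$$v=y+\sum_{k\ge1}\frac{2\sin(\pi ky)\cosh(\pi kx)}{\pi k\cosh(\pi kh)}.$$
This gives the first upper bound.

Next let $g_h$ be the Green function of $\mathbb C\setminus I_h$ with pole at infinity. It satisfies $g_h(z)\ge\log(|z|/h)$ and has normal derivative $1/h$ at zero. On $\{|z|<a\}\setminus I_h$, with $a>h$, we may therefore take $v=(1+a^2)g_h/(2\log(a/h))$, extended from the upper half-plane by odd reflection. Thus $\Lambda(h)\le(1+a^2)/(2h\log(a/h))$. Let $h\to0$ and then $a\to0$. ∎

**Lemma 2 (Sharp constrained approximation).** Consider an admissible sequence with $h\to h_0\in[0,\infty]$, and fix $\gamma\in(0,1)$. There are $\eta>0$ and a bounded sequence $0<h'\le(1-\eta)h$ such that the following hold for large $d$.

(a) Some entire $f$, real on $\mathbb R$, satisfies $\sup_{I_h}\big||x|-f\big|\le(1+\gamma)e_*$ and $|f'|\le e^{(1-\eta)L\psi_h}$ on $\mathbb C$.

(b) Every complex polynomial $f$ with $|f|\le e^{(1+\eta)L\psi_{h'}}$ on $\{|z|\le\sqrt L\}$ satisfies $\sup_{I_{h'}}\big||x|-f\big|\ge(1-\gamma)e_*$.

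*Proof of (a).* Throughout, η is a sufficiently small constant. Moving $z$ by $1/L$ multiplies $\psi_h$ by at most $1+2/L$. By Cauchy's estimate, the derivative bound therefore follows from $|f|\le e^{(1-2\eta)L\psi_h}$.

1. *The case $h_0=\infty$.* Let $G$ attain (A2) at type one. Put $f(z)=G(Nz)/N$ with $N=(1-2\eta)L$. The error is $\beta_*/N$, and $\Lambda(h)\to1$. By (5) and (A3), $|f'|\le Ce^{N\psi_h}$, which suffices.

2. *The case $h_0=0$.* Take the best polynomial on $I_h$ of degree $k=\lfloor(1-3\eta)L/\log h^{-2}\rfloor$. Admissibility gives $k\to\infty$. By (A1) and Lemma 1, the error is $(1+o(1))e_*/(1-3\eta)$. The growth bound follows from (A4) and (6).

3. *The case $0<h_0<\infty$.* Put $h_1=(1+\eta)h_0$ and $\psi=\psi_{h_1}$, so that eventually $\psi\le\psi_h$. Fix $N\ge2\eta^{-1}\log3$ and $p\in\mathcal B(h_1,N)$ with $p'(0)\ge(1-\eta)N\Lambda(h_1)$. By symmetrization, we may take $p$ odd and real on $\mathbb R$.

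   Choose a smooth cutoff $0\le\chi\le1$, equal to one near zero and supported where $0<x/p(x)\le(1+\eta)/p'(0)$. On $I_{h_1}$,
$$|x|=\phi_1(x)|p(x)|+\phi_2(x),\qquad \phi_1=\chi\,x/p,\quad\phi_2=(1-\chi)|x|.$$
Both $\phi_1$ and $\phi_2$ are smooth. Put $k=\lfloor(1-4\eta)L/N\rfloor$. By (A5), there are polynomials $\tilde\phi_1,\tilde\phi_2$ of degree at most $\sqrt k$ that approximate them within $o(1/k)$. Let $q_k$ be the best degree-$k$ approximation to $|x|$ on $[-1,1]$, and set
$$f=\tilde\phi_1\cdot(q_k\circ p)+\tilde\phi_2.$$
Its error is at most $(1+\eta+o(1))\beta_*/(kp'(0))\le(1+O(\eta))e_*$. By (A4),
$$|f|\le e^{O(\sqrt k)\psi}\big(3e^{N\psi}\big)^k\le e^{(1+2\eta)kN\psi}\le e^{(1-2\eta)L\psi}.$$

*Proof of (b).* We use $\psi_{h'}(z)\le(1+|z|^2)/2$.

1. *The case $h_0=0$.* Take $h'=(1-\eta)h$. Truncate the Taylor series of $f$ at degree $k=\lceil(1+\eta)^3L/\log h^{-2}\rceil$. Cauchy's estimate on $|z|=\sqrt\eta$ bounds the remainder on $I_{h'}$ by
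$$2e^{(1+\eta)^2L/2}(h/\sqrt\eta)^k\le d^{-\eta/2}=o(e_*).$$
By (A1), the error of $f$ is at least $(\beta_*-o(1))h'/k-o(e_*)\ge(1-O(\eta))e_*$.

2. *Global growth when $h_0>0$.* Fix a finite $h'<h_0$ with $\Lambda(h')\le(1+\gamma/2)\lim\Lambda(h)$, and write $\psi=\psi_{h'}$. Put $N_0=(1+\eta)L$. Choose a constant $a\ge\max\{4,2h'\}$ such that $1+|z|^2\le2(1+\eta)\psi(z)$ for $|z|\ge a/2$.

   Truncate $f=\sum_kc_kz^k$ at degree $M=\lfloor N_0a^2\rfloor$. On $|z|\le a/2$, the remainder is at most $e^{N_0(1+a^2)/2}2^{-M}\le2e^{-2N_0}$. For $k\le M$, Cauchy's estimate at the optimal radius $\sqrt{k/N_0}\le a$ gives $|c_kz^k|\le e^{N_0(1+|z|^2)/2}$ for every $z$. With $N=(1+\eta)^3L$, the truncation $f_N$ therefore satisfies $|f_N|\le e^{N\psi}$ on all of $\mathbb C$.

   Suppose that, along a subsequence, $\sup_{I_{h'}}\big||x|-f_N\big|\le c/N$ for a constant $c$. It suffices to prove that $c\ge\beta_*/\Lambda(h')$.

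3. *A limit function.* Put $F_N(w)=Nf_N(w/N)$. On the upper half-disc of radius $Nh'$, the function $F_N(w)/(w+i)$ is bounded by $1+c$ on the diameter and by $e^{CN}$ on the arc. The arc has harmonic measure $O(|w|/N)$ at $w$. The two-constants theorem, applied in both half-planes, gives $|F_N(w)|\le C(1+|w|)e^{C|w|}$ for $|w|\le Nh'/2$.

   A subsequence thus converges locally uniformly to an entire $F_\infty$ of finite exponential type, with $\big||x|-F_\infty\big|\le c$ on $\mathbb R$. By (5) and (A3), all derivatives of $F_\infty$ of positive order are bounded on $\mathbb R$.

4. *Its type.* Fix $k\ge1$, $s>0$, $x_0\in\mathbb R$, and a small $\vartheta>0$. Let $G_N$ and $G$ be the $k$-th forward differences, with step $s$, of $F_N$ and $F_\infty$. The functions $G_N$ are uniformly bounded on $|x|\le Nh'-ks$. If $G\not\equiv0$, define
$$p_N(z)=\frac{G_N\big(x_0+(1-\vartheta)Nz\big)}{(1+\vartheta)\|G\|_{L^\infty(\mathbb R)}}\cdot\frac{\sin(\vartheta Nz)}{\vartheta Nz}.$$
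For large $N$, we have $|p_N|\le1$ on $I_{h'}$. Indeed, local uniform convergence handles bounded $N|z|$, and the last factor handles large $N|z|$. Also $\psi((1-\vartheta)z+u)\le\psi(z)$ for real $|u|\le\vartheta h'$. Hence $p_N\in\mathcal B(h',(1+2\vartheta)N)$.

   Definition 4 now gives
$$(1-\vartheta)|G'(x_0)|\le(1+\vartheta)(1+2\vartheta)\Lambda(h')\|G\|_\infty.$$
Let $\vartheta\to0$, use $\|G\|_\infty\le s^k\|F_\infty^{(k)}\|_\infty$, divide by $s^k$, and let $s\to0$. We obtain $\|F_\infty^{(k+1)}\|_\infty\le\Lambda(h')\|F_\infty^{(k)}\|_\infty$ for all $k\ge1$. By its Taylor series, $F_\infty$ has type at most $\Lambda(h')$. Then (A2) gives $c\ge\beta_*/\Lambda(h')$. ∎

### A.3 Private moments

**Lemma 3 (Focused moments).** The focused channel is ε-private. For distinct $j,k\in J$,
$$\mathbb EW_j=\theta_j,\qquad \mathbb EW_jW_k=0,\qquad \mathbb EW_j^2\le\frac{d^2}\kappa\Big(1+\frac{\lambda|J|}d\Big).$$
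Let $s^2\ge\max_j\mathbb EW_j^2/m$. Let $f_*$ be entire and real on $\mathbb R$, with $|f_*'(z)|\le Ce^{c|z|^2}$ for some $c<1/(2s^2)$. With $N\sim\mathrm{Poisson}(m)$ participants, the statistics (4) are uncorrelated, have means $f_*(\theta_j)$, and satisfy
$$\operatorname{Var}\hat f_j\le\frac1\pi\int_{\mathbb C}|f_*'(\theta_j+z)|^2e^{-|z|^2/s^2}\,d^2z.$$

*Proof.* Under the reference law, $\mathbb E(U_1+U_2)=2$ and $\mathbb E(U_1-U_2)^2=4\kappa$. The first identity normalizes the densities. Any two of $U_1,U_2,1$ have ratio at most λ, which proves privacy. The second identity gives $\mathbb E[W_j\mid X,S]=dS\,\mathbf 1\{X=j\}$.

Given the input, at least one of $Z_j,Z_k$ is an independent fair sign, so the cross moment vanishes. The conditional second moment is $d^2/\kappa$ if $X\notin J$, and at most $\lambda d^2/\kappa$ otherwise.

For any $j,k\in J$, Poisson sampling gives
$$\mathbb E\prod_{i\le N}\Big(1+\frac{uW_{ij}}m\Big)\Big(1+\frac{vW_{ik}}m\Big)=\exp\Big\{u\theta_j+v\theta_k+uv\frac{\mathbb EW_jW_k}m\Big\}.$$
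For polynomial $f_*$, comparing coefficients yields $\mathbb E\hat f_j=f_*(\theta_j)$ and
$$\operatorname{Cov}(\hat f_j,\hat f_k)=\sum_{l\ge1}\frac1{l!}\Big(\frac{\mathbb EW_jW_k}m\Big)^lf_*^{(l)}(\theta_j)f_*^{(l)}(\theta_k).$$
The integral in the lemma equals $\sum_{l\ge1}s^{2l}|f_*^{(l)}(\theta_j)|^2/(l-1)!$, which proves the bound for polynomials.

For entire $f_*$, the Taylor polynomials of $f_*'$ are dominated by $C'e^{c'|z|^2}$ with $c'<1/(2s^2)$. By dominated convergence and the polynomial case, the corresponding statistics converge in $L^2$. They equal $\hat f_j$ once the degree exceeds $N$. ∎

## B Interactive contraction and indistinguishable priors

Fix an FI protocol and a point ξ of the cube. In Lemmas 5–7, the resource sequence is admissible and $d$ is large. All bounds are uniform in the protocol and in ξ.

The pairing $\langle\cdot,\cdot\rangle$ is bilinear and $|\cdot|$ is the Euclidean norm. The symbol $\|\cdot\|$ denotes the operator norm for matrices and the total-mass norm for complex measures.

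### B.1 Transcript likelihoods

For $\theta\in\mathbb C^d$, let $P_\theta$ be the sum, over signed inputs $x_1,\dots,x_n$, of $\prod_ip_\theta(x_i)$ times the transcript law given those inputs and independent fair assignments. This complex measure is polynomial in θ. On the cube, it is the transcript law under $G_\theta$.

Write $\mathbb E$ for expectation under $P_\xi$, and let $\mathcal F_r$ be generated by the seed and the first $r$ messages.

**Lemma 4 (Factorization).** There are positive adapted processes $u_i(x)=u_i(x,r)$, equal to one at $r=0$, with the following properties.

1. Only the speaker's process changes in a round, $\sum_xp_\xi(x)u_i(x)=1$, and $\max_xu_i(x)\le\lambda\min_xu_i(x)$.
2. For complex vectors $q_1,\dots,q_n$, each summing to one, $\prod_i\sum_xq_i(x)u_i(x,r)$ is a $P_\xi$-martingale with mean one.
3. With $u_\pm=u_i(j,\pm1)$, there is a constant $0\le c_\lambda\le\lambda-1$ such that
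$$(u_+-u_-)^2\le4\kappa+c_\lambda(u_++u_--2).\tag{7}$$

*Proof.* Take a jointly measurable density of each round's kernel relative to its average over records. Group these densities by speaker and average over the assignments. Given the signed inputs, the first $r$ messages then have density $\prod_i\pi_{i,r}(x_i)$.

Privacy passes to prefixes and to these averages. Almost surely, therefore, each factor is positive and varies in $x_i$ by a factor of at most λ. Put $u_i=\pi_{i,r}/\sum_xp_\xi(x)\pi_{i,r}(x)$. Each product $\prod_iu_i(x_i,r)$ is a likelihood-ratio martingale, and linearity gives property 2.

By property 1, $(u_+,u_-)$ lies in the hexagon with vertices
$$(\lambda,1),\ (\lambda,\lambda),\ (1,\lambda),\ (1/\lambda,1),\ (1/\lambda,1/\lambda),\ (1,1/\lambda).$$
Take $c_\lambda=(\lambda-1)^2/\lambda$ for $\lambda\le2$, and $c_\lambda=\lambda(\lambda-1)/(\lambda+2)$ otherwise. Substitution verifies (7) at the vertices, and convexity extends it to the hexagon. ∎

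Define the scores and likelihood ratios by
$$a_{ij}=\frac{u_i(j,1)-u_i(j,-1)}{2d},\qquad \ell_r(w)=\prod_i\big(1+\langle a_i(r),w\rangle\big).$$
Then $\ell_r(w)$ is the density of $P_{\xi+w}$ relative to $P_\xi$ on $\mathcal F_r$. It is a mean-one martingale for every $w\in\mathbb C^d$, and $|a_{ij}|\le(\lambda-1)/(2d)$.

Set
$$R=\sigma L,\qquad \tau=\frac{\min\{\sigma,1\}}{\lambda^2L^3},\qquad b=\frac{\lambda-1}{2\sqrt d},\qquad \mathbb B=\{w\in\mathbb R^d:|w|\le5\tau\sqrt d\}.$$
At each round, define the commuting matrices
$$\mathsf Q=\sum_ia_ia_i^\top,\qquad \mathsf A=(\mathsf I+\tau^2\mathsf Q)^{-1},\qquad \mathsf B=\mathsf I-\mathsf A,\qquad \mathsf H=\mathsf Q\mathsf A=\mathsf A\mathsf Q\mathsf A+\mathsf B^2/\tau^2.$$
Since $\kappa\ge(\lambda-1)^2/(4\lambda)$, we have
$$|a_i|\le b,\qquad \mathsf H_{jj}\le\mathsf Q_{jj}\le\lambda/\sigma^2,\qquad \|\mathsf H\|\le\tau^{-2},\qquad R\le R/\tau\le d^{o(1)}.\tag{8}$$
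For $w\in\mathbb B$, we have $|\langle a_i,w\rangle|\le3(\lambda-1)\tau=o(1)$. Hence $P_{\xi+w}$ is a probability measure, even if $\xi+w$ lies outside the cube.

### B.2 Information along the transcript

Let $\mathcal N_{jk}$ be the event that $|\mathsf H_{jk}(r)|>R^{-2}$ at some round $r$.

**Lemma 5 (Information bounds).** Uniformly in $w\in\mathbb B$ and $j$,
$$\text{(i)}\quad P_{\xi+w}\Big\{\max_r\sigma^2\mathsf Q_{jj}(r)>1+L^{-2}\Big\}\le e^{-d},\qquad \text{(ii)}\quad\sum_kP_{\xi+w}(\mathcal N_{jk})\le d^{o(1)}.$$

*Proof of (i).* Put $\bar u_i=(u_i(j,1)+u_i(j,-1))/2$ and $t_i=\bar u_i/(1+\langle a_i,w\rangle)-1$. Then
$$|t_i-(\bar u_i-1)|\le6\lambda(\lambda-1)\tau\le\frac{\lambda-1}{4\lambda L^2},\qquad |t_i|\le2(\lambda-1).$$
Suppose that $\sigma^2\mathsf Q_{jj}>1+L^{-2}$ at some round. Since $c_\lambda/(2\kappa)\le2\lambda/(\lambda-1)$, summing (7) shows that the average of $\bar u_i-1$ exceeds $(\lambda-1)/(2\lambda L^2)$. Thus the average of $t_i$ exceeds $(\lambda-1)/(4\lambda L^2)$.

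Let $s=1/(32\lambda(\lambda-1)L^2)$. Apply Lemma 4 with $q_i=(1-s)p_{\xi+w}+s\,\mathrm{Unif}\{(j,\pm1)\}$. It shows that $\prod_i(1+st_i)$ is a positive mean-one $P_{\xi+w}$-martingale. At the round in question, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ bounds its logarithm below by $n/(256\lambda^2L^4)$. This exceeds $d$ by (3), and the maximal inequality gives (i).

*Proof of (ii).*

1. *Change of centre.* By Lemma 4, $a_i'=a_i/(1+\langle a_i,w\rangle)$ is a $P_{\xi+w}$-martingale, and $|a_i'|\le2b$. Define $\mathsf Q',\mathsf A',\mathsf H'$ from these vectors. In the semidefinite order, $\mathsf Q'$ lies between $(1\pm C\lambda\tau)\mathsf Q$. The map $x\mapsto x/(1+\tau^2x)$ is operator monotone and concave, so $\mathsf H'$ lies between $(1\pm C\lambda\tau)\mathsf H$. Hence
$$|\mathsf H'_{jk}-\mathsf H_{jk}|\le C\lambda\tau\sqrt{\mathsf H_{jj}\mathsf H_{kk}}=o(R^{-2}).$$
With $\delta_0=1/(4R^2)$, the event $\mathcal N_{jk}$ implies $\max_r|\mathsf H'_{jk}(r)|>3\delta_0$.

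2. *Decomposition.* Suppose the speaker's primed vector moves from $a$ to $a+v_r$ in round $r$, and let $\mathsf X_r$ be the increment of $\mathsf Q'$. The resolvent identity gives $\mathsf H'=\mathsf M+\mathsf D-\mathsf E$, where the three processes start at zero and have respective increments
$$\mathsf A'_{r-1}(av_r^\top+v_ra^\top)\mathsf A'_{r-1},\qquad \mathsf A'_{r-1}v_rv_r^\top\mathsf A'_{r-1},\qquad \tau^2\mathsf A'_{r-1}\mathsf X_r\mathsf A'_r\mathsf X_r\mathsf A'_{r-1}.$$
Thus $\mathsf M$ is a martingale, while $\mathsf D$ and $\mathsf E$ increase in the semidefinite order.

   Both $\mathsf X_r$ and the increment of $\mathsf M$ have Frobenius norm at most $4b|v_r|$. The Hilbert-space Burkholder–Davis–Gundy inequality, applied to each $a_i'$, bounds the $L^4$ norm of $\sum_r|v_r|^2$ by $Cnb^2$. Apply it again to $\mathsf M$, and use $\|\mathsf H'\|\le\tau^{-2}$. The $L^4$ norms of $\|\mathsf M_T\|_F$, $\|\mathsf E_T\|$, and $\|\mathsf D_T\|$ are then at most
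$$C\big(\tau^{-2}+\sqrt n\,b^2+\tau^2nb^4\big)\le d^{o(1)}\delta_0.$$
The last step uses $nb^4\le\lambda^3/\sigma^2$.

3. *Counting.* By Doob's inequality, the expected number of $k$ with $\max_r|\mathsf M_{jk}(r)|>\delta_0$ is at most $d^{o(1)}$.

   For $\mathsf D$, put $N=\max\{1,\|\mathsf D_T\|/\delta_0\}$, and group the rounds by the integer part of $4N\mathsf D_{jj}(r)/\delta_0$. There are at most $4N^2+1$ groups. Within a group, Cauchy–Schwarz for the semidefinite increments shows that $\mathsf D_{jk}$ varies by at most $\delta_0/2$. At any one round, at most $4N^2$ entries of row $j$ exceed $\delta_0/2$ in modulus. So at most $20N^4$ entries ever exceed $\delta_0$.

   The same count applies to $\mathsf E$. Taking expectations proves (ii). ∎

### B.3 Contraction at the square-root scale

Let φ be the $N(0,\tau^2\mathsf I)$ density. Fix a smooth cutoff $0\le\chi\le1$ that equals one on $|g|\le3\tau\sqrt d$, vanishes on $|g|\ge4\tau\sqrt d$, and satisfies $|\nabla\chi|\le C/(\tau\sqrt d)$. Define
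$$\bar P_\theta=\int P_{\theta+g}\,\chi(g)\varphi(g)\,dg,\qquad \chi_0=\int\chi\varphi=1-o(1).$$

**Lemma 6 (Interactive contraction).** For all $c_j,\zeta_j\in\mathbb C$ with $|\zeta_j|\le R$,
$$\Big\|\sum_{j=1}^dc_j\big(\bar P_{\xi+\zeta_j\mathbf e_j}-\bar P_\xi\big)\Big\|^2\le d^{o(1)}\sum_{j=1}^d|c_j|^2e^{|\zeta_j|^2/\sigma^2}.$$

*Proof.* Put $w_j=\zeta_j\mathbf e_j$. The density of $\bar P_{\xi+w}$ on $\mathcal F_r$ is
$$\bar\ell_r(w)=\int\chi(g)\varphi(g)\ell_r(g+w)\,dg,$$
which is a martingale with mean $\chi_0$.

1. *Change of variables.* For $g\in\operatorname{supp}\chi$ and $w\in\mathbb C^d$ with $\|w\|_1\le2R$, define
$$K_r(w)=\frac{\varphi(g-\mathsf Bw)\,\ell_r(g+\mathsf Aw)}{\varphi(g)\,\ell_r(g)},\qquad \pi_r(dg)=\chi(g)\varphi(g)\ell_r(g)\,dg.$$
We claim that, for every stopping time $\varrho\le T$,
$$\mathbb E\Big|\bar\ell_\varrho(w)-\int K_\varrho(w)\,d\pi_\varrho\Big|\le e^{-d/2}.\tag{9}$$

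   The function $\Phi(g)=\varphi(g)\ell_r(g+w)$ is entire. The two terms in (9) are the values of $\int\chi(g)\Phi(g-s\mathsf Bw)\,dg$ at $s=0$ and $s=1$. Integration by parts shows that the derivative in $s$ is $\int\langle\nabla\chi,\mathsf Bw\rangle\Phi(g-s\mathsf Bw)\,dg$.

   For $x\in\mathbb B$ and real $y$,
$$|\ell_r(x+iy)|\le\ell_r(x)e^{y^\top\mathsf Qy},\qquad |\varphi(x+iy)|=\varphi(x)e^{|y|^2/(2\tau^2)}.$$
For $y=(\mathsf I-s\mathsf B)\operatorname{Im}w$, we have $y^\top\mathsf Qy\le(\operatorname{Im}w)^\top\mathsf Q\operatorname{Im}w\le4\lambda L^2$. Translate the integral by the real vector $s\mathsf B\operatorname{Re}w$, whose length is $o(\tau\sqrt d)$. The derivative is then bounded in modulus by
$$e^{4\lambda L^2+2R^2/\tau^2}\int_{2\tau\sqrt d\le|g|\le4.5\tau\sqrt d}\varphi(g)\,\ell_r(g+\operatorname{Re}w)\,dg.$$
The last integral is a nonnegative martingale with mean at most $\Pr(\chi^2_d\ge4d)\le e^{-0.8d}$. The prefactor is at most $\exp(d^{o(1)})$. This proves (9).

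2. *The interaction matrix.* Put
$$x_{ij}=\frac{\zeta_j(\mathsf Aa_i)_j}{1+\langle a_i,g\rangle},\qquad y_{ij}=\frac{x_{ij}}{1+x_{ij}},$$
so that $|x_{ij}|\le2Rb=o(\lambda\tau)$. Direct multiplication gives
$$K_r(w_j+\bar w_k)=K_r(w_j)\overline{K_r(w_k)}\,e^{-\Gamma_{jk}},\qquad \Gamma_{jk}=\frac{\zeta_j\bar\zeta_k(\mathsf B^2)_{jk}}{\tau^2}-\sum_i\log(1-y_{ij}\bar y_{ik}).\tag{10}$$
Each term $-\log(1-y_{ij}\bar y_{ik})$ equals $\zeta_j\bar\zeta_k(\mathsf Aa_i)_j(\mathsf Aa_i)_k\,(1+O(\lambda\tau))$. By Cauchy–Schwarz and (8),
$$|\Gamma_{jk}-\zeta_j\bar\zeta_k\mathsf H_{jk}|\le C\lambda\tau\cdot\lambda L^2\le1.\tag{11}$$

   The matrix $(x_{ij})$ has norm at most $2R/\tau$, and
$$\sum_{i,j}|x_{ij}|^4\le4R^2b^2\cdot4R^2\operatorname{tr}\mathsf H\le4R^2\lambda^3L^2.$$
Up to a constant, this sum bounds $\|(y_{ij}-x_{ij})\|_F^2$. It also bounds the total trace of the higher-order terms in the logarithmic series, each of which is a positive semidefinite matrix. Therefore, pathwise,
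$$\|\Gamma\|\le C\big(R^2/\tau^2+R^2\lambda^3L^2\big)\le d^{o(1)}.\tag{12}$$

3. *Diagonal terms.* By (10), $|K_r(w_j)|^2=e^{\Gamma_{jj}}K_r(2\operatorname{Re}w_j)$. If $\sigma^2\mathsf Q_{jj}\le1+L^{-2}$, then (11) gives $\Gamma_{jj}\le|\zeta_j|^2/\sigma^2+2$. In every case, $\Gamma_{jj}\le\lambda L^2+1$.

   The measure $\bar P^{\,j}=\bar P_{\xi+2\operatorname{Re}w_j}$ is a mixture, with mass at most one, of laws $P_{\xi+w}$ with $w\in\mathbb B$. Hence (9) and Lemma 5(i) give, for every stopping time ϱ and event $\mathcal A\in\mathcal F_\varrho$,
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\int|K_\varrho(w_j)|^2\,d\pi_\varrho\Big]\le e^{2+|\zeta_j|^2/\sigma^2}\,\bar P^{\,j}(\mathcal A)+e^{-d/3}.\tag{13}$$

4. *Stopping each pair.* Write $\mathcal E[\cdot]=\mathbb E\int(\cdot)\,d\pi_T$ and $K_j=K_T(w_j)$. Let $\varrho=\varrho_{jk}$ be the first round at which $|\mathsf H_{jk}|>R^{-2}$, or $T$ if there is none. One round changes $\mathsf H$ by at most $b^2\le R^{-2}$ in norm. By (11), $|\Gamma_{jk}|\le3$ at time ϱ.

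   Optional stopping, (9), and (10) give
$$\chi_0=\mathbb E\int K_\varrho(w_j)\overline{K_\varrho(w_k)}\,e^{-\Gamma_{jk}}\,d\pi_\varrho+O(e^{-d/2}).$$
Off $\mathcal N_{jk}$, we have $\varrho=T$ and $|1-\Gamma_{jk}-e^{-\Gamma_{jk}}|\le C|\Gamma_{jk}|^2$. On $\mathcal N_{jk}$, we use $|1-\Gamma_{jk}|\le2+|\Gamma_{jk}|^2$ at time $T$. It follows that
$$\begin{aligned}\big|\mathcal E[K_j\bar K_k]-\chi_0-\mathcal E[K_j\bar K_k\Gamma_{jk}]\big|\le{}&C\,\mathcal E\big[|K_jK_k|\,(|\Gamma_{jk}|^2+\mathbf 1_{\mathcal N_{jk}})\big]\\&+e^3\,\mathbb E\Big[\mathbf 1_{\mathcal N_{jk}}\int|K_\varrho(w_j)K_\varrho(w_k)|\,d\pi_\varrho\Big]+e^{-d/2}.\end{aligned}\tag{14}$$

5. *Summation.* Put $\Sigma=\sum_j|c_j|^2e^{|\zeta_j|^2/\sigma^2}$. We have $\mathcal E1=\chi_0\le1$ and $\mathcal EK_j=\chi_0+O(e^{-d/2})$. By (9) and Cauchy–Schwarz, the squared norm in the lemma is at most
$$2\,\mathcal E\Big|\sum_jc_j(K_j-1)\Big|^2+o(\Sigma)=2\sum_{j,k}c_j\bar c_k\big(\mathcal E[K_j\bar K_k]-\chi_0\big)+o(\Sigma).$$

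   By (12) and (13), the terms linear in Γ contribute at most $\mathcal E\big[\|\Gamma\|\sum_j|c_jK_j|^2\big]\le d^{o(1)}\Sigma$. For the right side of (14), use $2|c_jK_j||c_kK_k|\le|c_jK_j|^2+|c_kK_k|^2$ at both times, together with symmetry in $j,k$ and $\sum_k|\Gamma_{jk}|^2\le\|\Gamma\|^2$. By (13), these terms contribute at most
$$C\sum_j|c_j|^2e^{|\zeta_j|^2/\sigma^2}\Big(d^{o(1)}+\sum_k\bar P^{\,j}(\mathcal N_{jk})\Big).$$
Lemma 5(ii) completes the proof. ∎

### B.4 A path of priors

**Lemma 7 (Indistinguishable welfare values).** Suppose that $h$ converges in $[0,\infty]$, and fix $\gamma\in(0,1/4)$. There are priors $\Pi_u$ on the cube for $u\in[0,1]$, and numbers $v_0$, $D\ge(2-4\gamma)(1-\gamma)\Delta$, and $\vartheta=o(\Delta)$, with the following property. If $M_u=\int P_\theta\,\Pi_u(d\theta)$, then, uniformly in $u$ and in FI protocols,
$$\Pi_u\{|V(G_\theta)-v_0-uD|>\vartheta\}\to0,\qquad \|M_u-M_0\|\to0.$$

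*Proof.* Take η and $h'$ from Lemma 2. Write $I=I_{h'}$, $\mathbb D=\{|z|\le\sqrt L\}$, $\Omega=e^{(1+\eta)L\psi_{h'}}$, and $e'=(1-\gamma)e_*$.

1. *Duality.* Give $C(I)\oplus C(\mathbb D)$ the maximum norm. By Lemma 2(b), the point $(|x|/e',0)$ has distance at least one from the subspace $\{(f/e',f/\Omega):f\text{ a polynomial}\}$. The Hahn–Banach and Riesz theorems give complex measures ν on $I$ and μ on $\mathbb D$ such that
$$\|\nu\|\le1,\qquad \int|x|\,d\nu\ge e',\qquad \int\Omega\,d|\mu|\le1,\qquad \int f\,d\nu=\int f\,d\mu\ \text{ for all polynomials }f.$$

   Averaging with the conjugate measures, with μ reflected in the real axis, makes ν real. The common total mass has modulus at most $1/\Omega(0)=o(1)$. Subtract that multiple of the point mass at zero from both measures. Now both have total mass zero, $\nu^\pm(I)\le\frac12+o(1)$, and $\int\Omega\,d|\mu|\le2$. The other two relations are unchanged. Since $\nu\ne0$ and polynomials are dense in $C(I)$, we also have $\mu\ne0$.

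2. *Coordinate priors.* Let ϖ be the probability measure proportional to $\Omega|\mu|$, and let $x(z)$ be the point of $I$ nearest to $z$. Define
$$\nu_u=\gamma\,x_\#\varpi+(2-4\gamma)\big[(1-u)\nu^-+u\nu^+\big]+\text{an atom at zero}.$$
The atom makes the total mass one. Its weight is nonnegative for large $d$ and does not depend on $u$. Let $\xi_j/(\sigma\sqrt L)$ be independent draws from $\nu_u$, so that $|\xi_j|\le(1-\eta)/2$. Put $\bar M_u=\mathbf E\,\bar P_\xi$, where $\mathbf E$ averages over the prior.

3. *Proximity.* When coordinate $j$ comes from the first mixture component through $z\sim\varpi$, set
$$\zeta_j=\sigma\sqrt L\,(z-x(z)),\qquad c_j=\frac{2-4\gamma}\gamma\,\frac{d\mu}{d\varpi}(z).$$
Otherwise set $\zeta_j=c_j=0$. The $c_j$ are independent and centred, $|\zeta_j|\le R$, and
$$|c_j|^2e^{|\zeta_j|^2/\sigma^2}\le16\gamma^{-2}d^{-1-\eta}.$$

   We have $\partial_u\nu_u=(2-4\gamma)\nu$. Since $\bar P_\theta$ is polynomial in θ, we may replace ν by μ when differentiating:
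$$\partial_u\bar M_u=\mathbf E\sum_jc_j\bar P_{\xi+\zeta_j\mathbf e_j}=\mathbf E\sum_jc_j\big(\bar P_{\xi+\zeta_j\mathbf e_j}-\bar P_\xi\big)+\mathbf E\Big[\Big(\sum_jc_j\Big)\bar P_\xi\Big].$$
Lemma 6 bounds the norm of the first term by $d^{-\eta/2+o(1)}$. Independence bounds the second by $O(d^{-\eta/2})$. Thus $\|\bar M_u-\bar M_0\|\to0$.

4. *Support and concentration.* Let $\Pi_u$ be the law of $\xi+g$, where $g$ is an independent $N(0,\tau^2\mathsf I)$ vector conditioned on $\|g\|_\infty\le\tau L$. This prior is supported on the cube. The law of $g$ differs from $\chi\varphi$ by $o(1)$ in norm, and $P_{\xi+g}$ is a probability measure on both supports. Hence $\|M_u-\bar M_u\|\to0$.

   The mean of $\frac12+\frac12F(\xi)$ is affine in $u$, with slope
$$D=\tfrac12(2-4\gamma)\,\sigma\sqrt L\int|x|\,d\nu\ge(2-4\gamma)(1-\gamma)\Delta.$$
Its standard deviation is at most $\sigma\sqrt L\,h'/\sqrt d$, and $|F(\xi+g)-F(\xi)|\le\tau L$. Both quantities are $o(\Delta)$ by (3). ∎

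## C Guide to the proofs and their scope

The upper bound in Theorem 1 uses Lemmas 2(a) and 3. The lower bound uses Lemma 7, which rests on Lemmas 2(b) and 4–6. The external inputs are (A1)–(A5), textbook results in analysis and martingale theory, and the elementary identities of Section 3.1. Only Theorem 2 invokes the main theorem of [S]. The proofs here have not been machine-checked.

## D Proofs of the main results

**Proof of Theorem 1.** Every subsequence has a further subsequence along which $h$ converges in $[0,\infty]$, so we may assume this convergence. By the class inclusions, it suffices to prove the upper bounds for NI and the lower bounds for FI.

1. *Estimation error.* Algorithm 1 is noninteractive and ε-private. For the analysis, define $\tilde V$ using an unlimited supply of participants. The event $N>n-2n_0$ has probability at most $e^{-cn/L^2}=o(1/n)$. This is $o(\Delta^2)$ by (3).

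   By Lemma 2(a), $\big||x|-f_*(x)\big|\le2(1+\gamma)\Delta$ on $[-1/2,1/2]$, and
$$|f_*'(\theta_j+z)|^2\le\exp\{(1-\eta)(L+|z|^2/\sigma^2)\}.$$
Lemma 3 applies with $s^2=(1+o(1))\sigma^2$. Given $J$, the $\hat f_j$ are therefore uncorrelated and have variance at most $C_\eta\sigma^2d^{1-\eta}$. Since $\kappa\le2\lambda\delta^2$,
$$\operatorname{Var}\hat B\le\frac1{4n_0\delta^2}\le\frac{\lambda L\sigma^2}{d^2},\qquad \mathbb E(\tilde\theta_j-\theta_j)^2\le\frac{d^2}{n_0\delta^2}\le2\lambda L\sigma^2.$$

   Put $r_j=f_*(\theta_j)-|\tilde\theta_j|$, so that $\mathbb Er_j^2\le C(\Delta^2+\lambda L\sigma^2)$. Then
$$\begin{aligned}\tilde V-V(P)={}&\frac1{2d}\sum_j\big(f_*(\theta_j)-|\theta_j|\big)+(\hat B-\mathbb EY)\\&+\frac1{2d_0}\sum_{j\in J}\big(\hat f_j-f_*(\theta_j)\big)+\frac12\Big(\frac1{d_0}\sum_{j\in J}r_j-\frac1d\sum_jr_j\Big).\end{aligned}$$
The first term is at most $(1+\gamma)\Delta$ in modulus. Since $J$ is uniform and independent of the pilot, the sum of the other three has second moment at most
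$$C_\eta\Big(\frac{\lambda L\sigma^2}{d^2}+\frac{\sigma^2d^{1-\eta}+\Delta^2+\lambda L\sigma^2}{d_0}\Big)=o(\Delta^2).$$
Here we used (3) and $d_0\ge d^{1-o(1)}$. All bounds are uniform in $P$.

2. *Upper bounds.* Projection does not increase the error, so the risk is at most $(1+\gamma+o(1))^2\Delta^2$. Also $|\hat V-V(P)|\le(1+2\gamma)\Delta$ with probability tending to one uniformly. The reported interval is therefore eventually honest, and its expected length is at most $2(1-\alpha+\gamma)(1+2\gamma)\Delta$. Let $\gamma\to0$.

3. *Risk lower bound.* Use Lemma 7, and write $v_u=v_0+uD$. For any estimator, put
$$\mathcal L_u=\min\big\{D^2,(|\hat V-v_u|-\vartheta)_+^2\big\}.$$
Its worst-case risk is at least $\mathbb E_{M_u}\mathcal L_u-o(D^2)=\mathbb E_{M_0}\mathcal L_u-o(D^2)$. Pointwise, $\mathcal L_0+\mathcal L_1\ge(D-2\vartheta)^2/2$. Averaging over $u\in\{0,1\}$ gives $\mathfrak R_{\mathrm{FI}}\ge(1-o(1))D^2/4$.

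4. *Length lower bound.* Let $\hat I$ be an honest interval. Uniformly in $u$, honesty and Lemma 7 give
$$M_0\{\operatorname{dist}(v_u,\hat I)\le\vartheta\}\ge1-\alpha-o(1).$$
Integrate over $v_u\in[v_0,v_1]$, as in Pratt [1961]. The ϑ-neighbourhood of $\hat I$ has length $|\hat I|+2\vartheta$, so
$$\mathbb E_{M_0}|\hat I|\ge(1-\alpha-o(1))D-2\vartheta.$$
Independent analyst randomization leaves the distances between the mixtures unchanged. Letting $\gamma\to0$ proves both lower bounds.

Finally, (2) follows from Lemma 1 and $h^{-2}=4\sigma^2L$. ∎

**Proof of Theorem 2.** The upper bounds follow from [S, Theorem 1] and $\mathrm{NI}\subset\mathrm{FI}$. Let $q$ denote either $\sqrt{\mathfrak R_{\mathrm{FI}}}$ or $\mathfrak H_{\mathrm{FI},0.1}$.

1. *A two-point bound.* Lemma 4 requires no asymptotic assumption. Apply it at $\xi=0$, with $w=(s,\dots,s)$ and $s=\min\{1,t^{-1/2}\}/20$. Each $x=\langle a_i,w\rangle$ satisfies $|x|\le s\varepsilon$, so $(1+x)^2\le(1+2x)e^{2x^2}$. Hence
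$$\mathbb E\,\ell_T(w)^2\le e^{2s^2t}\,\mathbb E\,\ell_T(2w)\le e^{1/200}.$$
The transcript laws under $G_0$ and $G_w$ are thus within total-variation distance $0.1$, while their welfare values differ by $s/2$. Le Cam's two-point inequality bounds the risk. Under $G_0$, an honest interval contains both values with probability at least $0.7$. For both criteria, $q\ge c\min\{1,t^{-1/2}\}$.

2. *Compactness.* Suppose that $q/\sqrt\rho\to0$ along some sequence. The inequality $\log(e+z)\le2\sqrt z$ for $z\ge1$ gives $\rho\le4\min\{1,d^2/t\}$. Step 1 then forces $d\to\infty$, and we also have $q\to0$.

   No subsequence can be admissible. On such a subsequence, Theorem 1 would make $q$ asymptotic to its NI counterpart, which is at least $c\sqrt\rho$ by [S]. Hence eventually $\log\sigma\ge c'L$ for some $c'>0$.

   Put $\varsigma=\max\{\sqrt q,L^{-1/2}\}$, which tends to zero, and let $n'=\lceil d^2e^{-2\varsigma L}/\kappa\rceil$. Eventually $n'\ge n$, and the sequence $(n',d,\varepsilon)$ is admissible, with noise scale asymptotic to $e^{\varsigma L}$. By Theorem 1 and (2), the criterion at $n'$ is at least $c''\varsigma$. Extra participants can be ignored, so $q\ge c''\varsigma\ge c''\sqrt q$. This contradicts $0<q\to0$. ∎

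**Proof of Theorem 3.** Appendix B uses only the signed inputs, and the target differs from $V(G_\theta)$ by the constant $1/2$. The lower bounds are therefore unchanged. For the upper bounds, run Algorithm 1 without step 2, with $\hat B=0$, and with $[0,1/4]$ in place of $[1/4,3/4]$. Use zero as the default estimate in step 1. The same error analysis applies. ∎

## References

[S] The source manuscript, on finite-resource precision for first-best treatment welfare under local differential privacy. Its Theorem 1 is titled "Uniform private welfare frontiers."

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar (2004). An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* 68.

S. Bernstein (1914). Sur la meilleure approximation de |x| par des polynomes de degrés donnés. *Acta Math.* 37.

R. P. Boas (1954). *Entire Functions*. Academic Press.

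C. Butucea and Y. Issartel (2021). Locally differentially private estimation of nonlinear functionals of discrete distributions. arXiv:2107.03940.

C. Butucea, A. Rohde, and L. Steinberger (2023). Interactive versus non-interactive locally differentially private estimation: two elbows for the quadratic functional. arXiv:2003.04773.

T. T. Cai and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

J. Duchi and R. Rogers (2019). Lower bounds for locally private estimation via communication complexity. arXiv:1902.00582.

M. I. Ganzburg (2008). Limit theorems of polynomial approximation with exponential weights. *Mem. Amer. Math. Soc.* 192.

Y. Issartel (2026). Functional estimation under local differential privacy: general lower bounds and applications to entropy and power sums. arXiv:2611.25063.

M. Joseph, J. Mao, S. Neel, and A. Roth (2019). The role of interactivity in local differential privacy. arXiv:1904.03564.

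P. Kairouz, S. Oh, and P. Viswanath (2016). Extremal mechanisms for local differential privacy. *J. Mach. Learn. Res.* 17.

O. Lepski, A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

D. S. Lubinsky (2007). On the Bernstein constants of polynomial approximation. *Constr. Approx.* 25.

A. R. Luedtke and M. J. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44.

Y. Polyanskiy and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

J. W. Pratt (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56.

L. Steinberger (2024). Efficiency in local differential privacy. arXiv:2301.10600.

V. Totik (2001). Polynomial inverse images and polynomial inequalities. *Acta Math.* 187.

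V. Totik (2006). Metric properties of harmonic measures. *Mem. Amer. Math. Soc.* 184.
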